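# Distributed Mean-Field Density Estimation and Feedback Without Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication diffusing agents need for each of them to learn the density of the whole swarm. We consider $N$ uniformly elliptic diffusions on a torus of dimension $n\ge2$. They communicate within a radius $r$ satisfying $Nr^n\le1$, which is below the connectivity threshold. The decisive parameter is an encounter rate $m$, which under continuous communication is $N$ times the capacity of a ball of radius $r$. In the first part, the drift is known and sufficiently regular, and the initial distribution is unknown. We prove that the minimax mean-square error for the density and its gradient at a fixed positive time lies between $c(N^{-1}+e^{-Cm})$ and $C(N^{-1}+e^{-cm})$. Thus an encounter rate of order $\log N$ is necessary and sufficient for the centralized rate. The upper bound comes from a gossip protocol in which one rejection step removes the dependence between an agent's data and its location. In the second part, each agent feeds its own estimate into a bounded Lipschitz density feedback that is updated periodically. We prove that the estimation error and the one-period deviation from the ideal mean-field loop obey an upper bound of the same form, uniformly in time. This requires no connectivity, small-gain or stability assumption. If the ideal loop is globally exponentially stable, the finite swarm converges exponentially up to the same error.

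## I. Introduction

Mean-field feedback steers a swarm with a velocity field computed from its density and density gradient [1]–[3]. No single agent observes these quantities. A distributed implementation therefore requires every agent to reconstruct them from its own position and from messages sent by nearby agents.

Zheng, Han and Lin [1] formulated this estimation problem. Their local filter combines kernel density estimation (KDE), the proportional-integral (PI) consensus estimator [4], and an infinite-dimensional Kalman filter. They prove input-to-state stability, assuming that the graph is always connected and that the Riccati solutions and their generalized inverses are uniformly bounded. The size of the inputs is not quantified in terms of $N$. They note that mobile agents need not stay connected, and that one agent's kernel says almost nothing about the density. Their paper [2] closes the loop with a centralized filter and leaves the distributed interconnection open.

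Several later works address parts of this problem. Consensus on kernel estimates is combined with density control in [5]. Distributed moment feedback is shown in [6] to converge locally on a fixed connected graph when estimation is sufficiently fast. Long-time guarantees for finite stochastic swarms are proved in [7], where a central unit broadcasts the empirical moments. In [8], agents on a finite state space estimate the mean field by exchanging counts or identifiers.

Mobility is known to help communication. It can accelerate gossip averaging [9], and it spreads a message through a disconnected network [10], [11]. Encounter counts also reveal the overall number density of random walkers [12]. In these works the motion does not depend on the messages, and the object is not a density profile.

Estimating a profile by gossip raises two further difficulties. First, an agent's data are correlated with its location, so the agents it meets form a biased sample. Proposition 1 shows that this defeats ordinary consensus. Second, in closed loop the estimates determine the motion, and the motion determines who meets whom.

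We resolve both difficulties for the periodic, dilute model of Section III. The contributions are the following.

(i) We design an anonymous protocol with mean-square error $C(N^{-1}+e^{-cm})$ in a Sobolev norm. It needs no bandwidth and no Riccati equation (Theorems 3 and 4).

(ii) For known dynamics, we show that no protocol improves this bound except in its constants, even with identifiers and unlimited messages (Theorem 4).

(iii) We prove a separation principle for every bounded, Lipschitz, periodically updated feedback, on the graph generated by the controlled agents themselves (Theorem 5).

To our knowledge, neither the minimax characterization nor such a closed-loop guarantee was previously known. Several ingredients are classical. Averaging transition densities gives the look-ahead estimator of [13]. Our rejection step is the Doeblin–Nummelin splitting [14]; rejection sampling was used in gossip in [15] to make the choice of partner nearly uniform. The capacity scaling is familiar from Brownian coagulation [16]. We use a Nash-type argument in the spirit of [17], and a relative entropy comparison in the spirit of [18].

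Section II collects the tools and Section III states the problems. Sections IV and V contain the main results, on estimation and on feedback. Section VI comments on implementation, and Section VII concludes.

## II. Preliminaries

### A. Notations

Let $\Omega=\mathbb R^n/\mathbb Z^n$ with $n\ge2$, and let $d$ be its distance. Fix a period $T>0$, a bound $B>0$ and an integer $s>n/2$. We write $H^s=H^s(\Omega)$, and $\mathcal D$ for the set of probability densities in $H^s$. The $H^s$ norm controls the gradient in $L^2$, and also uniformly if $s>n/2+1$.

Let $\mathcal U$ be the space of vector fields on $\Omega\times(0,T)$ with finite norm
$$\|v\|_{\mathcal U}=\|v\|_\infty+\|v\|_{L^2(0,T;H^s)}.$$
The Frobenius norm is $\|\cdot\|_F$ and the total variation norm is $\|\cdot\|_{TV}$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,s,T,B$ and the bounds on the coefficient $\sigma$ below.

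### B. Transition densities

Let $\sigma(x,t)\in\mathbb R^{n\times n}$ be smooth and bounded, with bounded derivatives of all orders. Assume $\Sigma=\frac12\sigma\sigma^\top\ge\lambda I$ for some $\lambda>0$. For bounded measurable $v$, the equation $dX=v\,dt+\sigma\,dW$ has a continuous transition density $G_v(t,x;t',y)$. The function
$$\mathcal S_v(t,t')\mu=\int G_v(t,x;t',\cdot)\,\mu(dx)$$
is the solution at time $t'$, started from $\mu$ at time $t$, of the Fokker–Planck equation
$$\partial_tp=-\nabla\cdot(vp)+\sum_{a,b}\partial_a\partial_b(\Sigma_{ab}p).\tag{1}$$
The following bounds pass from $\mathbb R^n$ to $\Omega$ by periodization.

**Theorem 1** (Aronson [19]). *If $\|v\|_\infty\le B$ and $0<u\le2T$, then*
$$cu^{-n/2}e^{-Cd(x,y)^2/u}\le G_v(t,x;t+u,y)\le Cu^{-n/2}e^{-cd(x,y)^2/u}.\tag{2}$$

We record three immediate consequences, valid for elapsed times up to $2T$.

* **(G1)** From the uniform distribution, the density stays between $c$ and $C$.
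* **(G2)** From any initial point, the density is between $c$ and $C$ once a time $T/8$ has elapsed.
* **(G3)** Let $r^2\le u\le\min\{T,1/4\}$. Two independent such diffusions that start at distance at most $3\sqrt{nu}$ are within distance $r$ a time $u$ later with probability at least $cr^nu^{-n/2}$.

For (G3), restrict the first diffusion to the ball of radius $\sqrt u$ about its starting point and apply the lower bound in (2) to both.

### C. Relative entropy and random permutations

For probability measures $\mathbb P,\mathbb P^*$ and a bounded function $F$,
$$\mathbb EF\le\operatorname{KL}(\mathbb P\|\mathbb P^*)+\log\mathbb E^*e^F.\tag{3}$$
Consider the path laws of two diffusions with the same initial law and drifts $v,w$, over an interval of length $u$. Girsanov's theorem gives
$$\operatorname{KL}\le\frac{u}{4\lambda}\|v-w\|_\infty^2.\tag{4}$$

**Theorem 2** (Talagrand [20, Theorem 5.1]). *Let $\pi$ be a uniform permutation of $\{1,\dots,N\}$ and let $U$ be a nonempty set of permutations. Define*
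$$f(U,\pi)=\min_\nu\sum_{a=1}^N\nu\{\pi':\pi'(a)\ne\pi(a)\}^2,$$
*where $\nu$ ranges over probability measures on $U$. Then $\mathbb Ee^{f(U,\pi)/16}\le1/\mathbb P(U)$.*

## III. Problem formulation

There are $N\ge2$ agents on $\Omega$, driven by independent Wiener processes:
$$dX_t^i=v^i(X_t^i,t)\,dt+\sigma(X_t^i,t)\,dW_t^i,\qquad i=1,\dots,N.\tag{5}$$
Each agent observes its own position and knows its own drift field. The agents share a clock and know $\sigma$ and the parameters of the problem, including $N$.

We need the following smoothing property of (1), which is proved in Appendix A.

**Lemma 1.** *There is a constant $Z$ such that the following hold whenever $\|v\|_{\mathcal U},\|w\|_{\mathcal U}\le B$.*

(i) *If $0\le t$ and $t+T/2\le t'\le T$, then $\|\mathcal S_v(t,t')\mu\|_{H^s}\le Z\|\mu\|_{TV}$ for every finite signed measure $\mu$.*

(ii) *For every probability measure $\mu$, $\|\mathcal S_v(0,T)\mu-\mathcal S_w(0,T)\mu\|_{H^s}\le C\|v-w\|_{\mathcal U}$.*

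Two agents are *neighbors* when their distance is at most $r$. Throughout, we work in the dilute regime
$$0<r\le1/3,\qquad Nr^n\le1.\tag{6}$$
Neighbors may exchange finitely many messages at each communication time. If $h>0$, the communication times form a deterministic schedule with gaps of at least $h$. The value $h=0$ means that communication is always allowed. Define
$$\operatorname{cap}(r)=\begin{cases}1/\log(1/r),&n=2,\\ r^{n-2},&n\ge3,\end{cases}\qquad m=N\min\Big\{\frac{r^n}{h},\operatorname{cap}(r)\Big\},\tag{7}$$
where $r^n/0=\infty$. We call $m$ the *encounter rate*.

For lower bounds we use only two properties of a protocol. Each estimate is a function of all the trajectories and of an independent random seed. If an agent has no neighbor at any communication time, its estimate is a fixed function of its own trajectory and the seed.

**Problem 1** (Distributed density estimation). All agents use one known drift $v$ with $\|v\|_{\mathcal U}\le B$. Their initial positions are independent with an unknown common law $p_0$. With $p(T)=\mathcal S_v(0,T)p_0$, determine
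$$\mathcal R=\inf_{\text{protocols}}\ \sup_{p_0}\ \max_i\ \mathbb E\|\hat p^i-p(T)\|_{H^s}^2,$$
where $\hat p^i$ is the estimate of agent $i$ at time $T$.

**Problem 2** (Distributed density feedback). Each agent computes its drift from its own estimate. Bound the estimation error, and the deviation of the swarm from the ideal mean-field loop, uniformly in time.

## IV. Distributed density estimation

We first solve an averaging problem that serves both purposes. In Sections IV-A and IV-B, the initial positions and the drifts $v^j$ are deterministic and arbitrary, subject to $\|v^j\|_\infty\le B$. Agent $j$ holds a deterministic vector $z_j$ in a Hilbert space $H$, with $\|z_j\|\le Z$. Every agent must estimate $\bar z=N^{-1}\sum_jz_j$ by time $T$.

### A. Regenerative gossip

The protocol has two parameters: a window length $\delta\in(0,T/8]$ and a probability $\beta$. We take $\beta$ below the lower bound in (G2), and we fix it in the proof of Lemma 4. Set
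$$\bar m=\min\{m,\log^2N\},\quad\bar h=\frac{Nr^n}{\bar m},\quad J=\Big\lceil\frac1{Nr^n}\Big\rceil,\quad\tau=2J\bar h,\quad R=\Big\lfloor\frac\delta\tau\Big\rfloor.$$
By (6) and (7),
$$\bar h\ge\max\Big\{h,\frac{r^n}{\operatorname{cap}(r)}\Big\}\ge r^2,\qquad1\le JNr^n\le2,\qquad\frac2{\bar m}\le\tau\le\frac4{\bar m}.\tag{8}$$

1. **Regeneration.** At time $T/2$, agent $j$ tosses a private coin and becomes *active* with probability
$$\beta\big/G_{v^j}(0,X_0^j;T/2,X_{T/2}^j).$$
Let $S$ be the set of active agents. Each $j\in S$ sets $y_j=z_j$.

2. **Averaging.** There follow $R$ rounds of length $\tau$. The communication times of a round are $(J+1)\bar h,\dots,2J\bar h$ after its start. All active agents are *free* when a round starts. Suppose that at a communication time two free agents are neighbors and neither has another free neighbor. They replace their values $y_j$ by the average, and they are no longer free in that round.

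3. **Listening.** The remaining communication times are $3T/4+q\bar h$ for $1\le q\le q_*=\lfloor T/(4\bar h)\rfloor$. Every agent $i$, active or not, sets $\hat z_i=y_j$ for the first active neighbor $j$ that it finds at these times. Ties are broken at random. If it finds none, it sets $\hat z_i=z_i$.

The protocol does not alter the motion. After averaging, $y_i=\sum_{j\in S}A_{ij}z_j$, where $A$ is a doubly stochastic matrix determined by the paths of the active agents on $[T/2,T/2+\delta]$.

**Lemma 2** (Regeneration). *Each agent belongs to $S$ independently with probability $\beta$. Given $S$, the positions $X_{T/2}^j$, $j\in S$, are independent and uniform on $\Omega$.*

*Proof.* The acceptance probability cancels the density of $X^j_{T/2}$. Hence $\mathbb P(j\in S,\ X_{T/2}^j\in dy)=\beta\,dy$, independently over $j$. ∎

The location of an active agent thus reveals nothing about the vector it carries.

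### B. Convergence

We begin with the usual first-visit decomposition; compare [11, Lemma 3].

**Lemma 3.** *Let $X$ solve (5) with drift bounded by $B$ and any initial law. Let $t_1<\dots<t_q$ be times in $[0,T]$ that are at least $\bar h$ apart, and let $x_1,\dots,x_q\in\Omega$. Then $Y=\#\{a:d(X_{t_a},x_a)\le r\}$ satisfies $\mathbb P(Y\ge1)\ge c\,\mathbb EY$.*

*Proof.* The Markov property at the first visit and (2) give
$$\mathbb EY\le\mathbb P(Y\ge1)\Big(1+C\sum_{1\le a\le T/\bar h}r^n(a\bar h)^{-n/2}\Big).$$
For $n\ge3$, the sum is at most $C(r^2/\bar h)^{n/2}\le C$. For $n=2$, it is at most $(r^2/\bar h)(1+\log^+(T/r^2))$. This is bounded because $\bar h\ge r^2\log(1/r)$. ∎

The next lemma shows that averaging spreads each initial value over many agents.

**Lemma 4** (Spreading). *There is a choice of $\beta$, independent of $\delta,N,r,h$, such that for $\bar m\ge m_0(\delta)$,*
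$$\mathbb E\|A\|_F^2\le Ne^{-c\delta\bar m}+C\delta^{-n/2}.$$

*Proof.* We take $m_0(\delta)$ large, so that $\tau$ is small and $R\ge\delta/(2\tau)$ is large.

*Step 1: Regular configurations.* Let $L$ be the power of two with $1\le L\sqrt\tau<2$. Divide $\Omega$ into cubes of side $1/L$. At the start of a given round, let $n_Q$ be the number of active agents in the cube $Q$.

By Lemma 2 and (G1), $n_Q$ is a sum of $N$ independent indicators. Their means lie between $2c_1\beta L^{-n}$ and $\frac12C_1\beta L^{-n}$, where $c_1,C_1$ do not depend on $\beta$. Call the round *regular* if
$$c_1\beta NL^{-n}\le n_Q\le C_1\beta NL^{-n}\quad\text{for every }Q.$$
Since $L\le2\log N$, Chernoff's bound gives, for fixed $\beta$,
$$\mathbb P(\text{the round is irregular})\le2L^ne^{-c\beta NL^{-n}}\le C/N.\tag{9}$$

*Step 2: Matching probabilities.* Condition on the history up to the start of a regular round. The subsequent paths are independent. Let $i\ne j$ be active agents in the same cube or in cubes sharing a face.

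By (G3), they are neighbors at each of the $J$ communication times with probability at least $cr^n\tau^{-n/2}$. Apply Lemma 3 to $j$ given the path of $i$, and then average over that path. By (8), the two agents are neighbors at least once with probability at least
$$cJr^n\tau^{-n/2}\ge cL^n/N.$$

Now fix both paths. At each communication time, (2) bounds the sum of the densities of the other active agents at a point $x$ by
$$C\tau^{-n/2}\sum_Qn_Qe^{-cd(x,Q)^2/\tau}\le C\beta N.$$
The probability that a third active agent neighbors $i$ or $j$ at one of these times is therefore at most $CJr^n\beta N\le C\beta$. This constant $C$ does not depend on $\beta$.

Fix $\beta$ so that $C\beta\le1/2$. Then $i$ and $j$ average with each other in this round with probability at least $cL^n/N$.

*Step 3: A Nash-type inequality.* Let $A^{(k)}$ be the averaging matrix after $k$ rounds, and let $u$ be one of its columns. Then $u\ge0$ and $\sum_ju_j=1$. Averaging a pair lowers $|u|^2$ by $(u_i-u_j)^2/2$, and the pairs of one round are disjoint.

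Let $\bar u_Q$ and $V_Q$ be the mean and variance of $u$ over the active agents in $Q$. We have
$$\sum_{i\in Q,\,j\in Q'}(u_i-u_j)^2=n_Qn_{Q'}\big(V_Q+V_{Q'}+(\bar u_Q-\bar u_{Q'})^2\big).$$
By Step 2, a regular round lowers $|u|^2$ in conditional expectation by at least $c\,\mathcal E(u)$, where
$$\mathcal E(u)=NL^{-n}\Big(\sum_QV_Q+\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2\Big).$$
Here $Q\sim Q'$ means that the cubes share a face.

Let $\ell\le L$ be a power of two, and group the cubes into cubic blocks of $\ell^n$ cubes. In one block, let $a$ be the unweighted mean of the numbers $\bar u_Q$. The sum of squared deviations of $u$ from its block mean is at most
$$\sum_Qn_Q\big(V_Q+(\bar u_Q-a)^2\big).$$
The Poincaré inequality on the grid $\{1,\dots,\ell\}^n$ bounds $\sum_Q(\bar u_Q-a)^2$ by $C\ell^2\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2$. The deviations in all blocks therefore total at most $C\ell^2\mathcal E(u)$.

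Each block contains at least $cN(\ell/L)^n$ active agents, and $u$ is a probability vector. So the block means contribute at most $C(L/\ell)^n/N$ to $|u|^2$. Hence
$$|u|^2\le C\ell^2\mathcal E(u)+C(L/\ell)^n/N.\tag{10}$$

*Step 4: Iteration over scales.* Put $F_k=\mathbb E\|A^{(k)}\|_F^2$. On regular rounds, sum the resulting decrease over the columns, of which there are at most $N$. On irregular rounds, use (9) and $\|A^{(k+1)}\|_F^2\le\|A^{(k)}\|_F^2\le N$. This yields constants $c_2\le1$ and $C_2$ such that, for every dyadic $\ell\le L$,
$$F_{k+1}\le(1-c_2\ell^{-2})F_k+c_2\ell^{-2}C_2(L/\ell)^n.$$
Consequently, for every integer $a\ge0$ with $k+a\le R$,
$$F_{k+a}\le e^{-c_2a/\ell^2}F_k+C_2(L/\ell)^n.\tag{11}$$

Choose an integer $b$ with $e^{-c_2b}\le2^{-n-1}$. In stage $0$, apply (11) with $\ell=1$ for $\lceil R/2\rceil$ rounds. In stage $q\ge1$, apply it with $\ell=2^q$ for $b4^q$ rounds. By induction, the value of $F$ after stage $q$ is at most
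$$Ne^{-c_2R/2}+2C_2(L/2^q)^n.$$

Stages $1,\dots,q$ use at most $2b4^q$ rounds. Take the largest $q$ with $2^q\le L$ and $2b4^q\le\lfloor R/2\rfloor$. Then either $2^q=L$ or $4^q\ge cR\ge c\delta L^2$. In both cases $(L/2^q)^n\le C\delta^{-n/2}$. Since $F_k$ is nonincreasing and $R\ge\delta\bar m/8$, the lemma follows. ∎

Spreading alone does not make $y_j$ close to $\bar z$, because the weights might favor particular data. Regeneration excludes this when the drifts agree. The following lemma also measures the effect of their disagreement.

**Lemma 5** (Decoupling). *For every bounded deterministic field $v^*$,*
$$\mathbb E\sum_{j\in S}\|y_j-\bar z\|^2\le4Z^2\,\mathbb E\|A\|_F^2+128Z^2\Big(\log2+\frac{\delta}{4\lambda}\sum_{j=1}^N\|v^j-v^*\|_\infty^2\Big).$$

*Proof.* Let $\mathbb P$ be the joint law of $S$ and the active paths on $[T/2,T/2+\delta]$. Define $\mathbb P^*$ by keeping the law in Lemma 2 at time $T/2$ and using the drift $v^*$ afterwards. By (4),
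$$\operatorname{KL}(\mathbb P\|\mathbb P^*)\le\frac\delta{4\lambda}\sum_j\|v^j-v^*\|_\infty^2.\tag{12}$$

We may sample $\mathbb P^*$ as follows. Draw $M\sim\operatorname{Bin}(N,\beta)$, then $M$ independent paths with uniform starts and drift $v^*$. Draw an independent uniform permutation $\pi$, and give path $a$ the label $\pi(a)$.

The averaging rule ignores labels. Thus $A_{\pi(a)\pi(b)}=\tilde A_{ab}$, where $\tilde A$ is independent of $\pi$. Condition on $M\ge1$ and $\tilde A$; the case $M=0$ is trivial. With $\xi_j=z_j-\bar z$, set
$$\Psi(\pi)^2=\sum_{a\le M}\Big\|\sum_{b\le M}\tilde A_{ab}\,\xi_{\pi(b)}\Big\|^2=\sum_{j\in S}\|y_j-\bar z\|^2.$$

Since $\sum_j\xi_j=0$, we have $\mathbb E_\pi\langle\xi_{\pi(b)},\xi_{\pi(b')}\rangle\le0$ for $b\ne b'$. Also $\mathbb E_\pi\|\xi_{\pi(b)}\|^2\le Z^2$. The entries of $\tilde A$ are nonnegative, so $\mathbb E_\pi\Psi^2\le Z^2\|\tilde A\|_F^2$. Hence the set
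$$U=\{\pi:\Psi(\pi)^2\le2Z^2\|\tilde A\|_F^2\}$$
has probability at least $1/2$.

Let $\nu$ attain the minimum in Theorem 2. Because $\|\xi_j-\xi_{j'}\|\le2Z$,
$$\sum_a\Big\|\xi_{\pi(a)}-\int\xi_{\pi'(a)}\,\nu(d\pi')\Big\|^2\le4Z^2f(U,\pi).$$
The matrix $\tilde A$ is a contraction on $H^M$. The triangle inequality therefore gives $\Psi(\pi)\le\max_U\Psi+2Z\sqrt{f(U,\pi)}$, and so
$$\Psi^2\le4Z^2\|\tilde A\|_F^2+8Z^2f(U,\pi).$$
By Theorem 2,
$$\mathbb E^*\exp\Big(\frac{\Psi^2-4Z^2\|A\|_F^2}{128Z^2}\Big)\le2.$$
Now apply (3) and (12). ∎

**Theorem 3** (Averaging without connectivity). *Assume (6). There are constants $c,C_0$ independent of $\delta$, and a constant $C_\delta$, such that for every agent $i$ and every bounded deterministic field $v^*$,*
$$\mathbb E\|\hat z_i-\bar z\|^2\le C_\delta Z^2\Big(\frac1N+e^{-c\delta m}\Big)+\frac{C_0Z^2\delta}{N}\sum_{j=1}^N\|v^j-v^*\|_\infty^2.\tag{13}$$
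*None of the constants depends on $N,r,h,H$ or the initial positions.*

*Proof.* Each $\hat z_i$ is a convex combination of the $z_j$, so its squared error is at most $4Z^2$. This proves (13) when $\bar m<m_0(\delta)$. We may therefore assume that $\bar m$, and hence $N$, is large.

Condition on the history up to time $T/2+\delta$ and on the whole path of $i$. Suppose $|S|\ge\beta N/2$, which fails with probability at most $e^{-\beta N/8}$. Listening starts at least $T/8$ after time $T/2+\delta$.

By (G2), any other active agent neighbors $i$ at a given listening time with probability between $cr^n$ and $Cr^n$. By Lemma 3, it does so at one of the first $q$ times with probability at least $cqr^n$. These agents move independently. For $j\in S\setminus\{i\}$, the conditional probability that $i$ copies $y_j$ is thus at most
$$\sum_{q\ge1}Cr^ne^{-c(q-1)r^n(|S|-2)}\le Cr^n\Big(1+\frac{1}{Nr^n}\Big)\le\frac CN.$$
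The probability that it finds no active neighbor is at most $e^{-cq_*Nr^n}\le e^{-c\bar m}$.

The values $y_j$ are fixed by the conditioning. Hence
$$\mathbb E\|\hat z_i-\bar z\|^2\le\frac CN\,\mathbb E\sum_{j\in S}\|y_j-\bar z\|^2+4Z^2\big(e^{-c\bar m}+e^{-\beta N/8}\big),$$
with $C$ independent of $\delta$. Insert Lemmas 4 and 5, and use $e^{-c\delta\bar m}\le e^{-c\delta m}+C_\delta/N$. ∎

**Remark 1.** The factor $\delta$ in the last term of (13) is what allows us to close the loop. A short averaging window leaves little time for unequal drifts to correlate data with locations again.

### C. Optimality

We return to Problem 1. Each agent uses its own transition density as its kernel:
$$z_j=G_v(0,X_0^j;T,\cdot)\in H^s.\tag{14}$$

**Theorem 4** (Minimax risk). *Assume (6) and $\|v\|_{\mathcal U}\le B$. There are constants $c,C$, which may depend on $v$ and $\sigma$ but not on $N,r,h$, such that*
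$$c\Big(\frac1N+e^{-Cm}\Big)\le\mathcal R\le C\Big(\frac1N+e^{-cm}\Big).$$
*Regenerative gossip with the kernels (14) attains the upper bound. The lower bound holds for each single agent, in the $L^2$ norm, and with $p_0$ restricted to densities between $1/2$ and $3/2$.*

*Proof.* (i) *Upper bound.* The kernels (14) are independent with mean $p(T)$. By Lemma 1 their norms are at most $Z$. Thus $\mathbb E\|\bar z-p(T)\|_{H^s}^2\le Z^2/N$. Apply Theorem 3 given the initial positions, with $v^*=v$ and $\delta=T/8$.

(ii) *Two hypotheses.* Take a smooth nonconstant $f$ and put $g(x,t)=\int G_v(t,x;T,y)f(y)\,dy$. This function lies in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and solves
$$\partial_tg+\sum_{a,b}\Sigma_{ab}\partial_a\partial_bg+v\cdot\nabla g=0.$$
For smooth uniformly elliptic $\Sigma$ and bounded $v$, backward uniqueness [21] states that a solution in this class that vanishes at $t=0$ vanishes identically. Constants also solve the equation, so $g(\cdot,0)$ is not constant.

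Let $\varphi$ be a positive multiple of $g(\cdot,0)-\int g(\cdot,0)$ with $|\varphi|\le1$. Then
$$\langle f,\mathcal S_v(0,T)\varphi\rangle_{L^2}=\langle g(\cdot,0),\varphi\rangle_{L^2}>0.$$
For $0<\eta\le1/2$, the initial densities $p_0^\pm=1\pm\eta\varphi$ therefore give solutions satisfying
$$\|q-p^+(T)\|_{L^2}^2+\|q-p^-(T)\|_{L^2}^2\ge c\eta^2\quad\text{for all }q\in L^2.\tag{15}$$

(iii) *The term $1/N$.* Take $\eta=1/(2\sqrt N)$. The relative entropy between the two laws $\mathbb P^\pm$ of all trajectories equals that of the initial positions. It is at most $8N\eta^2=2$. The inequality $\int\min(d\mathbb P^+,d\mathbb P^-)\ge\frac12e^{-\operatorname{KL}}$ [22, Lemma 2.6] and (15) give a risk of at least $c/N$.

(iv) *The probability of an encounter.* Let $\bar\zeta$ be the probability that two independent agents with uniform starts are neighbors at some communication time in $[0,T]$. If $h>0$, (G1) and a union bound give $\bar\zeta\le Cr^n(1+T/h)$.

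For every $h$ we also have $\bar\zeta\le C\operatorname{cap}(r)$. It suffices to prove this for small $r$. Extend $v$ by zero to $[T,2T]$. By (G1), the expected time that the two agents spend as neighbors in $[0,2T]$ is at most $Cr^n$. By the strong Markov property at their first encounter and (G3), it is at least
$$c\bar\zeta\int_{r^2}^{\min\{T,1/4\}}r^nu^{-n/2}\,du\ge\frac{c\bar\zeta\,r^n}{\operatorname{cap}(r)}.$$
This proves the claim. Together with (6), the two bounds give $N\bar\zeta\le C(1+m)$.

(v) *The term $e^{-Cm}$.* Take $\eta=1/2$ and fix $i$. For a path $\gamma$, let $\zeta(\gamma)$ be the probability that an agent with a uniform start neighbors $\gamma$ at a communication time. Under either hypothesis, given $X^i=\gamma$, agent $i$ stays isolated with probability at least $(1-\frac32\zeta(\gamma))_+^{N-1}$.

Under either hypothesis, the law of $X^i$ dominates half the path law with a uniform start. An isolated agent uses the same function of its path and the seed under both hypotheses. By (15) and Jensen's inequality, the sum of the two risks is at least
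$$c\,\mathbb E_{\rm unif}\big(1-\tfrac32\zeta(X^i)\big)_+^{N-1}\ge c\big(1-\tfrac32\bar\zeta\big)_+^{N-1}.$$
If $\bar\zeta\le1/3$, this is at least $ce^{-3N\bar\zeta}$. If $\bar\zeta>1/3$, then $e^{-3N\bar\zeta}\le1/N$, and (iii) gives the same bound. By (iv), $e^{-3N\bar\zeta}\ge ce^{-Cm}$. ∎

**Corollary 1** (Communication threshold). *In the setting of Theorem 4, let $N\to\infty$, with $r$ and $h$ depending on $N$.*

(i) (**Consistency**) *$\mathcal R\to0$ if and only if $m\to\infty$.*

(ii) (**Centralized rate**) *There are constants $c,C$ such that $\mathcal R=O(1/N)$ if $m\ge C\log N$, whereas $N\mathcal R\to\infty$ if $m\le c\log N$.*

**Remark 2.** Connectivity requires $Nr^n$ to be at least of order $\log N$ [23]. For $h=0$, Corollary 1 replaces volume by capacity in this condition. The centralized rate is attained with
$$r=\Big(\frac{C\log N}{N}\Big)^{1/(n-2)}\ \ (n\ge3),\qquad r=\exp\Big(-\frac{N}{C\log N}\Big)\ \ (n=2).$$
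For $n=2,3$ these radii satisfy $N^2r^n\to0$. At any given positive time, the graph then has no edges with high probability. Such radii require very frequent sampling. When sampling is the bottleneck in (7), the condition is that $Nr^n$ be at least of order $h\log N$.

The next result shows why the consensus layer of [1] has to be changed in this regime. Take $v=0$, $\Sigma=DI$ and $p_0\equiv1$, so that $p\equiv1$. Let $K\in L^2$ be an even probability density. Set $\varphi(x)=\cos(2\pi x_1)$, and assume $\kappa=\int K\varphi>0$.

Let $\psi_i(0)=K(\cdot-X_0^i)$. Between finitely many deterministic communication times, let
$$\partial_t\psi_i=-\alpha\big(\psi_i-K(\cdot-X_t^i)\big),\qquad\alpha\ge0.$$
At a communication time, $\psi_i$ changes by $\sum_jF_{ij}$. The transfers $F_{ij}=-F_{ji}$ are nonanticipating and vanish unless $i,j$ are neighbors. This covers pairwise averaging and the PI estimator with symmetric weights and sampled exchanges.

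**Proposition 1** (Bias of conservative consensus). *Let $\mathsf F=N^{-1}\mathbb E\sum_{t\le T}\sum_{i,j}\|F_{ij}(t)\|_{L^1}$ be finite. Then*
$$\Big(\frac1N\sum_i\mathbb E\|\psi_i(T)-1\|_{L^2}^2\Big)^{1/2}\ge\kappa e^{-4\pi^2DT}-2\pi r\mathsf F.$$

*Proof.* Put $\omega=4\pi^2D$ and
$$M(t)=\frac1N\sum_i\mathbb E\big[\langle\psi_i(t),\varphi\rangle_{L^2}\,\varphi(X_t^i)\big].$$
Then $M(0)=\kappa/2$. Between communication times, Itô's formula gives $\dot M=-(\omega+\alpha)M+\alpha\kappa/2$.

Neighbors satisfy $|\varphi(X^i)-\varphi(X^j)|\le2\pi r$. By antisymmetry, the absolute jumps of $M$ total at most $\pi r\mathsf F$. Using convexity of the exponential,
$$M(T)\ge\frac\kappa2\cdot\frac{\alpha+\omega e^{-(\alpha+\omega)T}}{\alpha+\omega}-\pi r\mathsf F\ge\frac\kappa2e^{-\omega T}-\pi r\mathsf F.$$
Since $\int\varphi=0$ and $\int\varphi^2=1/2$, the Cauchy–Schwarz inequality bounds $2M(T)$ by the left side of the claim. ∎

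In particular, for a fixed kernel, pairwise averaging is inconsistent if agents average $o(1/r)$ times each. Regenerative gossip needs only $O(\log^2N)$ averagings per agent, while $1/r\ge N^{1/n}$.

## V. Distributed density feedback

### A. Local filter in closed loop

A *periodically updated feedback* is a sequence of maps $\mathcal V_k:\mathcal D\to\mathcal U$. The field $\mathcal V_k(q)$, shifted in time, is applied on $[kT,(k+1)T]$ when the density at time $kT$ is believed to be $q$. We assume
$$\|\mathcal V_k(q)\|_{\mathcal U}\le B,\qquad\|\mathcal V_k(q)-\mathcal V_k(q')\|_{\mathcal U}\le\Lambda\|q-q'\|_{H^s}.\tag{16}$$
The gain $\Lambda>0$ is arbitrary. The feedback may be nonlinear and nonlocal, and it may involve the density gradient, as in Appendix B.

Write $\mathcal S_v^k=\mathcal S_v(kT,(k+1)T)$. The *ideal mean-field loop* is
$$\Phi_k(q)=\mathcal S^k_{\mathcal V_k(q)}\,q.$$

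The agents start at arbitrary positions, with a common guess $\hat p_0^i=q_0\in\mathcal D$ that need not be accurate. In period $k$, agent $i$ uses
$$v_k^i=\mathcal V_k(\hat p_k^i),\qquad z_k^i=G_{v_k^i}\big(kT,X^i_{kT};(k+1)T,\cdot\big).\tag{17}$$
It runs regenerative gossip on $z_k^i$ and takes the output as $\hat p_{k+1}^i$. Each output is a convex combination of transition densities, so it is positive and has unit mass.

Let $\mathcal F_k$ be the history up to time $kT$, and let $\mu_k^N$ be the empirical measure at that time. Define the *swarm density* by
$$\rho_{k+1}=\frac1N\sum_jz_k^j=\mathbb E\big[\mu_{k+1}^N\mid\mathcal F_k\big].$$
Given $\mathcal F_k$, the agents move independently for one period. Hence, for every bounded Hilbert-valued function $f$, which may depend on $\mathcal F_k$,
$$\mathbb E\Big[\Big\|\int f\,d(\mu_{k+1}^N-\rho_{k+1})\Big\|^2\,\Big|\,\mathcal F_k\Big]\le\frac{\sup_x\|f(x)\|^2}{N}.\tag{18}$$
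So $\rho_k$ describes the actual swarm up to sampling error.

### B. Separation and stability

**Theorem 5** (Separation principle). *Assume (6) and (16). Use the local filter (17) with $\delta=\min\{T/8,\ (2C_0Z^2\Lambda^2)^{-1}\}$. There are constants $c,C$, which may depend on $\Lambda$ but not on $N,r,h$ or the initial positions, such that the following hold with $\varepsilon=N^{-1}+e^{-cm}$.*

(i) (**Estimation**)
$$\sup_{k\ge1}\max_i\ \mathbb E\|\hat p_k^i-\rho_k\|_{H^s}^2\le C\varepsilon.$$

(ii) (**Closed-loop dynamics**)
$$\sup_{k\ge1}\ \mathbb E\|\rho_{k+1}-\Phi_k(\rho_k)\|_{H^s}^2\le C\varepsilon.$$

*Proof.* (i) Put $\rho_0=q_0$, $v_k^*=\mathcal V_k(\rho_k)$ and $e_k=\max_i\mathbb E\|\hat p_k^i-\rho_k\|_{H^s}^2$. Then $e_0=0$.

The positions at time $kT$, the drifts $v_k^j,v_k^*$ and the kernels $z_k^j$ are $\mathcal F_k$-measurable. Lemma 1 gives $\|z_k^j\|_{H^s}\le Z$. Theorem 3 therefore applies conditionally on $\mathcal F_k$, with constants independent of $k$. By (16),
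$$e_{k+1}\le C_\delta Z^2\Big(\frac1N+e^{-c\delta m}\Big)+C_0Z^2\delta\Lambda^2e_k\le C\varepsilon+\tfrac12e_k.$$
Thus $e_k\le2C\varepsilon$ for all $k$.

(ii) Let $g(x)=G_{v_k^*}(kT,x;(k+1)T,\cdot)$. Then
$$\rho_{k+1}-\Phi_k(\rho_k)=\frac1N\sum_j\big(z_k^j-g(X_{kT}^j)\big)+\int g\,d(\mu_k^N-\rho_k).$$
By Lemma 1(ii) and (16), the first term has mean square at most $C\Lambda^2e_k$. The function $g$ is bounded by $Z$. It is $\mathcal F_{k-1}$-measurable because $\rho_k$ is. By (18), the second term has mean square at most $Z^2/N$. ∎

**Remark 3.** Theorem 5 holds even if the ideal loop is unstable or has several attractors. Each period produces a fresh estimate, and earlier errors enter only through disagreement between the drifts. No agent needs to know the field used by another.

**Corollary 2.** *Under the assumptions of Theorem 5, the following hold for every agent $i$ and every $k\ge1$.*

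(i) (**Finite horizon**) *Suppose the initial positions are independent with common law $p_0$. Let $p_1=\mathcal S^0_{\mathcal V_0(q_0)}p_0$ and $p_{k+1}=\Phi_k(p_k)$. Then*
$$\mathbb E\|\rho_k-p_k\|_{H^s}^2+\mathbb E\|\hat p_k^i-p_k\|_{H^s}^2\le C^k\varepsilon.$$

(ii) (**Stability**) *Suppose there are densities $p_k^*$, bounded in $H^s$, and an integer $l\ge1$ such that for all $k\ge1$ and $q\in\mathcal D$,*
$$\|\Phi_{k+l-1}\circ\dots\circ\Phi_k(q)-p_{k+l}^*\|_{H^s}\le\tfrac12\|q-p_k^*\|_{H^s}.\tag{19}$$
*Then, from every initial configuration,*
$$\mathbb E\|\rho_k-p_k^*\|_{H^s}^2+\mathbb E\|\hat p_k^i-p_k^*\|_{H^s}^2\le C\big(4^{-k/l}+\varepsilon\big),$$
*where $C$ also depends on $l$ and $\sup_k\|p_k^*\|_{H^s}$.*

*Proof.* By Lemma 1 and (16), every $\Phi_k$ is Lipschitz on $\mathcal D$ with constant $C\Lambda+Z$.

(i) We have $\mathbb E\|\rho_1-p_1\|_{H^s}^2\le Z^2/N$. Iterate Theorem 5(ii), and then use Theorem 5(i).

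(ii) Put $d_k=(\mathbb E\|\rho_k-p_k^*\|_{H^s}^2)^{1/2}$. By Theorem 5(ii) and the Lipschitz bound, $\rho_{k+l}$ differs from $\Phi_{k+l-1}\circ\dots\circ\Phi_k(\rho_k)$ by at most $C\sqrt\varepsilon$ in root mean square. Hence (19) gives $d_{k+l}\le d_k/2+C\sqrt\varepsilon$. Iterate this inequality, using $\|\rho_k\|_{H^s}\le Z$ for the first $l$ terms, and apply Theorem 5(i). ∎

Appendix B verifies (16) and (19) for a density-gradient feedback with any smooth positive target.

## VI. Numerical implementation

In each period, an agent solves the linear equation (1) once, starting from its own position. The solution at mid-period gives its acceptance probability, and the solution at the end gives its kernel. The filter stores a fixed number of functions and no covariance operator.

An agent averages at most $R=O(\log^2N)$ times per period and receives at most one further function while listening. All remaining traffic is neighbor detection and handshaking.

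In Problem 1 with a smooth drift, the messages can be finite-dimensional. Lemma 1 then holds for every integer $s'>s$. Discarding Fourier frequencies above $N^{1/(2(s'-s))}$ changes each kernel by $O(N^{-1/2})$ in $H^s$, and Theorem 3 applies to the truncated kernels. Thus $O(N^a)$ real numbers per message suffice for any fixed $a>0$.

The constants have not been optimized, and we report no simulations. In particular, $\beta$ is very small when $T$ is short compared with the mixing time of one agent.

## VII. Conclusion

For dilute swarms of elliptic diffusions on a torus, the accuracy of distributed density estimation is governed by the encounter rate. A rate of order $\log N$ is necessary and sufficient for the centralized mean-square rate. It also suffices to implement every bounded, Lipschitz, periodically updated density feedback with one-period mean-square error $O(1/N)$, uniformly in time. Our bounds locate the threshold only up to a constant factor. Its exact value, reflecting domains and asynchronous clocks remain to be studied.

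## Appendices

### A. Proof of Lemma 1

Since $s>n/2$, we have $\|ve\|_{H^l}\le C\|v\|_{H^s}\|e\|_{H^l}$ for $0\le l\le s$. Let $e$ solve (1) with an additional source $-\nabla\cdot f$. Differentiate up to $l$ times and test with the corresponding derivatives of $e$. Ellipticity and Young's inequality give
$$\frac d{dt}\|e\|_{H^l}^2+\lambda\|\nabla e\|_{H^l}^2\le C\big(1+\|v\|_{H^s}^2\big)\|e\|_{H^l}^2+C\|f\|_{H^l}^2.$$
The computation is justified by Galerkin approximation and uniqueness of $L^2$ weak solutions. By Grönwall's inequality,
$$\sup_{[t_0,T]}\|e\|_{H^l}^2+\int_{t_0}^T\|e\|_{H^{l+1}}^2\le C\Big(\|e(t_0)\|_{H^l}^2+\int_{t_0}^T\|f\|_{H^l}^2\Big).\tag{20}$$

(i) Normalize $\|\mu\|_{TV}=1$. By (2), the solution is bounded in $L^2$ at time $t+T/4$. Divide $[t+T/4,t+T/2]$ into $s$ equal intervals. By induction, (20) with $f=0$ provides a time in the $l$-th interval at which the $H^l$ norm is bounded by a constant. One more application of (20), with $l=s$, proves the claim.

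(ii) Let $p_v,p_w$ be the two solutions and put $e=p_v-p_w$. By (4) and Pinsker's inequality, $\|e(T/2)\|_{L^1}\le C\|v-w\|_\infty$. Write
$$e(T)=\mathcal S_v(T/2,T)e(T/2)+\tilde e(T).$$
Here $\tilde e(T/2)=0$, and $\tilde e$ solves the forced equation with drift $v$ and $f=(v-w)p_w$. Part (i) bounds the first term by $C\|v-w\|_\infty$. It also gives $\|p_w\|_{H^s}\le Z$ on $[T/2,T]$. Then (20) bounds the second term by $C\|v-w\|_{L^2(0,T;H^s)}$. ∎

### B. A density-gradient feedback

Let $\Sigma=DI$ and $s>n/2+1$. Let $p_*$ be a smooth positive density, and let $\alpha>0$. The law
$$v=D\nabla\log p_*-\alpha\nabla\log(p/p_*)$$
is a variant of those in [2], [3]. It turns (1) into $\partial_tp=(D+\alpha)\mathcal Lp$, where $\mathcal Lp=\nabla\cdot(p_*\nabla(p/p_*))$.

To bound the velocity, fix $a,b>0$ and set
$$\mathcal C=\{q\in\mathcal D:\ q\ge ap_*,\ \|q\|_{H^s}\le2b\}.$$
Choose a Lipschitz function $\chi:\mathcal D\to[0,1]$ that vanishes outside $\mathcal C$ and equals $1$ when $q\ge2ap_*$ and $\|q\|_{H^s}\le b$. Define
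$$q(t)=e^{(D+\alpha\chi(q))t\mathcal L}q,\qquad\mathcal V(q)(\cdot,t)=D\nabla\log p_*-\alpha\chi(q)\nabla\log\frac{q(t)}{p_*}.$$
The last term is taken to be zero when $\chi(q)=0$. By uniqueness for (1), $\Phi(q)=q(T)$. When $\chi(q)=1$, the ideal loop therefore reproduces the continuous-time feedback exactly over that period.

We verify (16). The operator $-\mathcal L$ is nonnegative and self-adjoint in $L^2(1/p_*)$. The norm of $(1-\mathcal L)^{l/2}q$ in that space is equivalent to $\|q\|_{H^l}$. For $\gamma\ge D$ and an eigenvalue $\nu\ge0$,
$$(1+t\nu)e^{-\gamma t\nu}\le Ce^{-Dt\nu/2},\qquad\int_0^T(1+\nu)e^{-Dt\nu}\,dt\le C.$$
The first bound controls both the multiplier $e^{-\gamma t\nu}$ and its derivative in $\gamma$. Thus $q\mapsto q(\cdot)$ is bounded and Lipschitz from $\mathcal C$ into $L^\infty(0,T;H^s)\cap L^2(0,T;H^{s+1})$.

The maximum principle gives $g=q(\cdot)/p_*\ge a$. The spaces $H^s$ and $H^{s-1}$ are algebras. So $q\mapsto\nabla g/g$ is bounded and Lipschitz from $\mathcal C$ into
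$$L^\infty(0,T;H^{s-1})\cap L^2(0,T;H^s)\subset\mathcal U.$$
Multiplying by $\chi$ gives (16) on all of $\mathcal D$, for some $B$ and $\Lambda$.

Finally, $l$ iterations of $\Phi$ send $q$ to $e^{\theta\mathcal L}q$ with $\theta\ge lDT$. The spectral gap of $\mathcal L$ gives
$$\|e^{\theta\mathcal L}q-p_*\|_{H^s}\le Ce^{-c\theta}\|q-p_*\|_{H^s},$$
with constants depending on $p_*$. Hence (19) holds with $p_k^*=p_*$ and $l$ large.

## References

[1] T. Zheng, Q. Han, and H. Lin, "Distributed mean-field density estimation for large-scale systems," arXiv:2106.05318, 2021.

[2] T. Zheng, Q. Han, and H. Lin, "Feedback interconnected mean-field density estimation and control," arXiv:2106.00899, 2021.

[3] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," *IFAC-PapersOnLine*, vol. 50, 2017.

[4] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE CDC*, 2006.

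[5] B. Di Lorenzo, G. C. Maffettone, and M. di Bernardo, "Decentralized continuification control of multi-agent systems via distributed density estimation," *IEEE Control Syst. Lett.*, 2025.

[6] J. Chen and H. Garcia de Marina, "Distributed shaping of robot swarms through spatial moments of arbitrary order," arXiv:2611.19272.

[7] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

[8] P. Benjamin and A. Abate, "Networked communication for mean-field games with function approximation and empirical mean-field estimation," arXiv:2408.11607, 2024.

[9] A. D. Sarwate and A. G. Dimakis, "The impact of mobility on gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] Y. Peres, A. Sinclair, P. Sousi, and A. Stauffer, "Mobile geometric graphs: detection, coverage and percolation," *Probab. Theory Related Fields*, vol. 156, 2013.

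[11] A. Pettarin, A. Pietracaprina, G. Pucci, and E. Upfal, "Tight bounds on information dissemination in sparse mobile networks," arXiv:1101.4609, 2011.

[12] C. Musco, H.-H. Su, and N. A. Lynch, "Ant-inspired density estimation via random walks," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

[13] S. G. Henderson and P. W. Glynn, "Computing densities for Markov chains via simulation," *Math. Oper. Res.*, vol. 26, 2001.

[14] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, 1978.

[15] A. G. Dimakis, A. D. Sarwate, and M. J. Wainwright, "Geographic gossip: efficient averaging for sensor networks," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[16] A. Hammond and F. Rezakhanlou, "The kinetic limit of a system of coagulating Brownian particles," *Arch. Ration. Mech. Anal.*, vol. 185, 2007.

[17] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *J. Theoret. Probab.*, vol. 9, 1996.

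[18] P.-E. Jabin and Z. Wang, "Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels," *Invent. Math.*, vol. 214, 2018.

[19] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[20] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[21] J.-L. Lions and B. Malgrange, "Sur l'unicité rétrograde dans les problèmes mixtes paraboliques," *Math. Scand.*, vol. 8, 1960.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.
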